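# Limits of Risk Tracking by Generalized Regression, with a Characterization of Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Royset bound the risk of a parameterized random variable by an affine regression function plus a correction of first order in the radius of the regression design. We determine when the affine function is accurate to a higher order. The analysis concerns population regression with bounded, shrinking designs on an atomless probability space. For entropic value-at-risk, the error is of second order, provided that the loss is bounded and smooth and has no large atom at its maximum. Every other law-invariant, monotonic, positively homogeneous, regular measure of risk, apart from the worst-case loss, admits a one-dimensional example in which the regression slope and the derivative of the risk have opposite signs. For mixtures of quantiles other than the mean and a single quantile, this reversal occurs under every law-invariant regular measure of error that is finite on bounded random variables. For superquantiles/CVaR, no such measure of error improves on the worst-case slope error of least squares by more than an absolute constant factor.

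**Keywords:** risk tracking, residual risk, generalized regression, entropic value-at-risk, superquantiles, convex order

## 1 Introduction

Risk-averse optimization involves functions of the form
$$F(x)=\mathcal R(g(x,V)),$$
where $x$ is a decision, $V$ a random vector, $g$ a loss, and $\mathcal R$ a measure of risk. When $g$ is expensive to evaluate, one would like to fit a local model of $F$ without estimating a separate distribution at each $x$.

Rockafellar and Royset [14, Section 5.2] propose to randomize the decision. They select a random vector $X$ and regress $g(X,V)$ on $X$, using a measure of error that corresponds to $\mathcal R$. With the resulting slope $\bar c$, they set
$$\bar c_0=\mathcal R\big(g(X,V)-\langle \bar c,X\rangle\big).\tag{1}$$
For regular, monotonic, positively homogeneous $\mathcal R$ and uniformly Lipschitz $g(\cdot,v)$, their Theorem 5.2 gives
$$F(x)\le \bar c_0+\langle\bar c,x\rangle+\text{const}\cdot\mathcal R(\|X-x\|).\tag{2}$$
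They suggest concentrating $X$ near a current decision and minimizing the right-hand side to obtain the next one.

If $X$ is spread over a region of radius $\delta$, the correction in (2) is of order $\delta$. The variation of $F$ over the region is typically of the same order. Thus (2) leaves open whether $\bar c$ says anything about $\nabla F$. In this paper, we identify the law-invariant measures of risk for which $\bar c$ recovers the gradient. We also examine whether a different measure of error can help.

The known positive results concern the *statistic* of a measure of error, which generally differs from its risk. Regression tracks the statistic under additive independent noise and some regularity conditions; see [14, Theorem 5.1] and the recent restatement [8, Theorem 32]. It also does so in correctly specified models with errors of expectation type [16].

On the negative side, superquantiles are not elicitable, meaning that they do not minimize an expected loss [7]. Essentially the only elicitable mixtures of quantiles are the mean and single quantiles [10, 17]. These facts restrict regression by expected losses [6], but measures of error form a much larger class. Superquantile regression [15], for example, uses an error that is not an expected loss. Li, Zhang, and He [11] recently showed by an example that this particular method can miss the coefficients of an affine conditional superquantile.

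Our question concerns only the slope, only in the limit of a shrinking design, and allows general measures of error. Elicitability does not decide it. Entropic value-at-risk [1] is not elicitable [5, 18], yet we show that its regression recovers the gradient of the risk.

A formal calculation suggests why. If the risk identifier at a loss $Y$ is $h(Y)$, then $\nabla F$ averages $\nabla_xg$ with weights $h(Y)$. The limiting regression slope uses weights proportional to $h'(Y)$. The two agree when $h$ is exponential. Our proofs do not rely on this calculation and assume no smoothness of the measures involved.

The contributions are as follows.

1. For entropic value-at-risk and bounded smooth losses without a large atom at the maximum, $\bar c$ is within $O(\delta)$ of the gradient. The affine model is within $O(\delta^2)$ of $F$ on a region of radius $\delta$ (Theorem 4.1).
2. Among the law-invariant measures of risk allowed in (2), only entropic value-at-risk and the worst-case loss have this accuracy. For each of the others, the regression slope can have the wrong sign (Theorem 4.2 and Corollary 4.3).
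3. For any mixture of quantiles at levels in $(0,1)$, other than the mean or a single quantile, there is a fixed finite list of examples with the following property. Every law-invariant regular measure of error that is finite on bounded random variables produces the wrong sign in one of them (Theorem 5.1).
4. For the $\alpha$-superquantile, each such measure of error has a normalized worst-case slope error of at least $\alpha/30$, while that of least squares is $\alpha$. The lower bound improves to $1/2-o(1)$ as $\alpha\to1$ (Theorem 5.2).

Section 2 fixes the setting. Section 3 proves the comparison on which the negative results rest. Section 4 treats regression with the error corresponding to the given risk, and Section 5 allows other errors.

## 2 Preliminaries and Local Regression

We work on an atomless probability space and use the terminology of [14]. A closed convex functional $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ is a *regular measure of risk* if it agrees with the expectation on constants and exceeds it elsewhere. A closed convex functional $\mathcal D$ is a *regular measure of deviation* if it is zero on constants and positive elsewhere. A closed convex functional $\mathcal E$ is a *regular measure of error* if it is zero at $0$ and positive elsewhere. They *correspond* when
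$$\mathcal R(Y)-E[Y]=\mathcal D(Y)=\min_{c_0}\mathcal E(Y-c_0).$$
Regular measures of risk satisfy $\mathcal R(Y+c_0)=\mathcal R(Y)+c_0$.

The slopes obtained by minimizing $\mathcal E(Y-c_0-\langle c,X\rangle)$ form the set
$$\mathcal S(Y|X)=\operatorname*{argmin}_c\ \mathcal D(Y-\langle c,X\rangle).$$
It is nonempty and compact if the infimum is finite and $X$ has a positive definite covariance matrix [14, Theorem 3.9]. We can therefore describe a regression method by its measure of deviation.

**2.1 Definition** (admissibility) *A measure of risk is admissible if it is regular, law invariant, monotonic, and positively homogeneous. A measure of deviation is admissible if it is regular, law invariant, and finite on $\mathcal L^\infty$.*

Every admissible risk has an admissible corresponding deviation. So does every law-invariant regular error that is finite on $\mathcal L^\infty$.

We use three standard facts. For the first, let $\pi_Y(y)=E[(Y-y)_+]$, and write $Y\le_{\rm cx}Y'$ when $E[Y]=E[Y']$ and $\pi_Y\le\pi_{Y'}$.

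- A closed, convex, law-invariant functional on $\mathcal L^2$ is nondecreasing with respect to $\le_{\rm cx}$. In particular, taking a conditional expectation cannot increase it [3, 4].
- A finite, closed, convex function on a Banach space is continuous [12]. Hence admissible deviations are continuous on $\mathcal L^\infty$.
- A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. This is Mazur's theorem [12].

For $\beta\in(0,\infty]$, *entropic value-at-risk* is
$$\mathcal R_\beta(Y)=\sup\big\{E[QY]\ \big|\ Q\in\mathcal L^2,\ Q\ge0,\ E[Q]=1,\ E[Q\log Q]\le\beta\big\}.\tag{3}$$
It is admissible, and $\mathcal R_\infty(Y)$ is the essential supremum $\sup Y$. For bounded $Y$ and finite $\beta$,
$$\mathcal R_\beta(Y)=\inf_{s>0}\big\{\beta s+s\log E[e^{Y/s}]\big\}.\tag{4}$$
See [1, 2] for this duality and for the exponential form of the maximizing densities.

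A *design* is a bounded random vector $\xi$, independent of $V$, with mean zero and a positive definite covariance matrix. We regress on $X=\hat x+\delta\xi$ and let $\delta\downarrow0$. The negative results need only the following one-dimensional problems. Let $U$ be uniform on $[0,1]$, and put
$$\mathcal K=\{q\in C^2[0,1]\mid q'>0\text{ on }[0,1]\}.$$

**2.2 Definition** (test problems) *A test problem is a pair $(q,b)\in\mathcal K\times C^1[0,1]$, representing the loss*
$$g(x,U)=q(U)+x\,b(U)$$
*near $\hat x=0$. For an admissible deviation and a scalar design, its regression slopes and its upper limiting slope are*
$$S_\delta(q,b)=\operatorname*{argmin}_{c\in\mathbb R}\ \mathcal D\big(q(U)+\delta\xi(b(U)-c)\big),\qquad \sigma(q,b)=\limsup_{\delta\downarrow0}\ \max S_\delta(q,b).$$

The definition gives
$$\sigma(q,\lambda b+\gamma)=\lambda\sigma(q,b)+\gamma\qquad\text{for }\lambda>0,\ \gamma\in\mathbb R.\tag{5}$$

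## 3 Regression Slopes and Deviation

The perturbation $\delta\xi(b(U)-c)$ has conditional mean zero. Locating the optimal $c$ thus appears to require second derivatives of $\mathcal D$, which need not exist. Law invariance allows us to use first derivatives instead. We apply a small-noise expansion of the classical kind [13] to the functions $\pi_Y$ and then pass to $\mathcal D$ through the convex order.

We write $\mathcal D'(Y;Z)$ for the one-sided directional derivative on $\mathcal L^\infty$. It is sublinear in $Z$ and at most $\mathcal D(Y+Z)-\mathcal D(Y)$.

**3.1 Theorem** (sign of the regression slope) *Let $\mathcal D$ be an admissible deviation, $q\in\mathcal K$, and $r\in C^1[0,1]$ with $\int_0^1r=0$. Put*
$$b(u)=q'(u)\int_u^1r(v)\,dv.\tag{6}$$
*If $\mathcal D'(q(U);r(U))\le0$, then $\sigma(q,b)\le0$ for every scalar design. In particular, this holds if $\mathcal D(q(U)+r(U))\le\mathcal D(q(U))$.*

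**Proof.** By rescaling $\delta$, we may assume that $E[\xi^2]=1$. The variable $A=q(U)$ has a Lipschitz density $f\ge f_0>0$ on $J=[y_0,y_1]=[q(0),q(1)]$. We extend the function $f$ to $\mathbb R$ by its endpoint values. Let $B=b\circ q^{-1}$ on $J$ and $B=0$ elsewhere. Since $b(0)=b(1)=0$, the function $B$ is Lipschitz. By (6),
$$E[r(U)1_{A>y}]=B(y)f(y)\qquad\text{for all }y\in\mathbb R.\tag{7}$$

Fix $c>0$, and choose $\kappa>0$ with $\kappa E|A-E[A]|\le c^2f_0/4$. Define
$$Y_0=A+\delta\xi B(A),\qquad Y_c=A+\delta\xi(B(A)-c),$$
$$W=\kappa(A-E[A])-c\,r(U),\qquad Z=Y_0+\delta^2W.$$
We show that, for small $\delta$,
$$\mathcal D(Y_0)<\mathcal D(Z)\le\mathcal D(Y_c).\tag{8}$$
The regression objective is convex in the slope, so (8) places all its minimizers below $c$. Since $c>0$ is arbitrary, this proves the theorem.

*The first inequality.* Sublinearity gives
$$\mathcal D'(A;-W)\le c\,\mathcal D'(A;r(U))+\kappa\,\mathcal D'(A;E[A]-A)\le-\kappa\mathcal D(A)<0.$$
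Hence $\mathcal D(A-\lambda W)<\mathcal D(A)$ for some $\lambda>0$. By continuity, $\mathcal D(Y_0-\lambda W)<\mathcal D(Y_0)$ for small $\delta$. Convexity along the line through $Y_0$ in direction $W$ then gives $\mathcal D(Y_0)<\mathcal D(Z)$.

*The second inequality.* Both $Z$ and $Y_c$ have mean $E[A]$, so it suffices to prove that $\pi_Z\le\pi_{Y_c}$. Set
$$k(w,z)=(w+z)_+-w_+-z1_{w>0}.$$
This function lies in $[0,|z|]$, vanishes for $|w|\ge|z|$, and is $1$-Lipschitz in $z$. Its integrals over $w>0$ and $w<0$ are $z_-^2/2$ and $z_+^2/2$, respectively.

Suppose that a function $z(\cdot)$ has supremum norm and Lipschitz constant $O(\delta)$. Then, uniformly in $y$,
$$\pi_{A+z(A)}(y)-\pi_A(y)=E[z(A)1_{A>y}]+f(y)\int_{J-y}k(w,z(y))\,dw+O(\delta^3).$$
Indeed, the exact formula has the integrand $k(w,z(y+w))f(y+w)$. Only $|w|=O(\delta)$ contributes, and there the two integrands differ by $O(\delta^2)$.

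We apply this expansion conditionally on $\xi$. With $e(y)=E[(A-E[A])1_{A>y}]$ and (7), we obtain
$$\pi_Z(y)-\pi_A(y)\le\delta^2\Big[\kappa e(y)-cB(y)f(y)+\tfrac12B(y)^2f(y)\Big]+O(\delta^3),\tag{9}$$
$$\pi_{Y_c}(y)-\pi_A(y)=f(y)\,E\int_{J-y}k\big(w,\delta\xi(B(y)-c)\big)\,dw+O(\delta^3).\tag{10}$$
Let $C_1=\|\xi\|_\infty\|B-c\|_\infty$ and $C_2=\|W\|_\infty$. There are three ranges of $y$.

First, let $y\in[y_0+C_1\delta,\ y_1-C_1\delta]$. Then (10) equals $\frac12\delta^2f(y)(B(y)-c)^2+O(\delta^3)$. Consequently,
$$\pi_{Y_c}(y)-\pi_Z(y)\ge\delta^2\big[\tfrac12c^2f(y)-\kappa e(y)\big]-O(\delta^3)\ge\tfrac14\delta^2c^2f_0-O(\delta^3).$$

Second, let $y\in[y_0-C_2\delta^2,\ y_0+C_1\delta]$. Here $B(y)$ and $e(y)$ are $O(\delta)$, so the right-hand side of (9) is $O(\delta^3)$. The interval $J-y$ contains $[C_2\delta^2,C_1\delta]$. Thus (10) is at least
$$\tfrac12\delta^2c^2f_0E[\xi_+^2]-O(\delta^3),$$
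and $E[\xi_+^2]>0$. The range $[y_1-C_1\delta,\ y_1+C_2\delta^2]$ is handled in the same way, with $\xi_-$ in place of $\xi_+$.

Third, let $y$ be farther than $C_2\delta^2$ from $J$. For small $\delta$, the map $a\mapsto a+\delta\xi B(a)$ is increasing and fixes the endpoints of $J$. Hence $Y_0\in J$, and $Z$ stays within $C_2\delta^2$ of $J$. Jensen's inequality now gives $\pi_Z(y)=(E[A]-y)_+\le\pi_{Y_c}(y)$.

All estimates are uniform in $y$. Thus $Z\le_{\rm cx}Y_c$ for small $\delta$, which completes (8). $\square$

## 4 Tracking with the Corresponding Error

In this section, regression uses $\mathcal D=\mathcal R-E$, as it does in (2).

### 4.1 Second-Order Tracking

**4.1 Theorem** (tracking of entropic value-at-risk) *Let $\beta\in(0,\infty)$ and $F(x)=\mathcal R_\beta(g(x,V))$. On a neighborhood of $\hat x\in\mathbb R^n$, suppose that $g(\cdot,v)$ is bounded and has a bounded Lipschitz gradient, all uniformly in $v$. Suppose also that*
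$$\mathbb P\{g(\hat x,V)=\sup g(\hat x,V)\}<e^{-\beta}.\tag{11}$$
*Then $F$ is differentiable at $\hat x$. For every design $\xi$, there is a constant $C$ such that the following holds for small $\delta$. If $X=\hat x+\delta\xi$, $\bar c\in\mathcal S(g(X,V)|X)$, and $\bar c_0$ is given by (1), then*
$$\|\bar c-\nabla F(\hat x)\|\le C\delta$$
*and, for $x$ in a fixed neighborhood of $\hat x$,*
$$\big|F(x)-\bar c_0-\langle\bar c,x\rangle\big|\le C\big(\delta^2+\|x-\hat x\|^2\big).$$

**Proof.** Translate so that $\hat x=0$. Put $Y=g(0,V)$ and
$$\psi(x,s)=\beta s+s\log E[e^{g(x,V)/s}],\qquad Q_s=\frac{e^{Y/s}}{E[e^{Y/s}]}.$$
By (4), $F(x)=\inf_s\psi(x,s)$.

The first derivative of $\psi(0,\cdot)$ is $\beta-E[Q_s\log Q_s]$. Its second derivative is $s^{-3}$ times the variance of $Y$ under $Q_s$, which is positive. The entropy $E[Q_s\log Q_s]$ tends to $0$ as $s\to\infty$ and to $-\log\mathbb P\{Y=\sup Y\}$ as $s\downarrow0$. By (11), $\psi(0,\cdot)$ therefore has a unique minimizer $s^*>0$. With $I=[s^*/2,2s^*]$, there is $\kappa>0$ such that
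$$\psi(0,s)-F(0)\ge\begin{cases}\kappa(s-s^*)^2&\text{if }s\in I,\\ \kappa&\text{if }s\notin I.\end{cases}\tag{12}$$

We have $\psi(x,s)-\psi(0,s)=O(\|x\|)$ uniformly in $s>0$. For $x$ near $0$, the minimization defining $F(x)$ can thus be restricted to $I$. Uniformly on $I$,
$$\psi(x,s)=\psi(0,s)+\langle p(s),x\rangle+O(\|x\|^2),\tag{13}$$
where $p(s)=E[Q_s\nabla_xg(0,V)]$ is Lipschitz on $I$. Taking $s=s^*$ gives an upper bound on $F(x)$. Using (12) and completing the square in $|s-s^*|$ gives a lower bound. Together, they yield
$$F(x)=F(0)+\langle p(s^*),x\rangle+O(\|x\|^2).\tag{14}$$
In particular, $\nabla F(0)=p(s^*)$.

Since $E[X]=0$, the slope $\bar c$ minimizes $\mathcal R_\beta(g(X,V)-\langle c,X\rangle)$, and the minimum value is $\bar c_0$. By independence, this objective equals $\inf_s\Phi(c,s)$, where
$$\Phi(c,s)=s\log E\exp\Big(\frac{\psi(\delta\xi,s)-\delta\langle c,\xi\rangle}{s}\Big).$$
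Let $L(d)=\log E[e^{\langle d,\xi\rangle}]$. This function is convex and nonnegative, with $L(0)=0$. Its Hessian at $0$ is the positive definite matrix $\Sigma=E[\xi\xi^\top]$. By (13), uniformly in $c\in\mathbb R^n$ and $s\in I$,
$$\Phi(c,s)=\psi(0,s)+sL\big(\delta(p(s)-c)/s\big)+O(\delta^2).\tag{15}$$
The choice $(c,s)=(p(s^*),s^*)$ shows that $\bar c_0\le F(0)+O(\delta^2)$. For $s\notin I$, Jensen's inequality gives $\Phi(c,s)\ge F(0)+\kappa-O(\delta)$. Hence $\bar c_0=\Phi(\bar c,\bar s)$ for some $\bar s\in I$ when $\delta$ is small.

Put $d=\delta(p(\bar s)-\bar c)/\bar s$. From (12) and (15),
$$\bar c_0=F(0)+O(\delta^2),\qquad \bar s-s^*=O(\delta),\qquad L(d)=O(\delta^2).$$
The last estimate implies that $\|d\|=O(\delta)$. Since $\bar c$ minimizes the smooth function $\Phi(\cdot,\bar s)$,
$$0=E\big[\xi\exp\big(\langle d,\xi\rangle+O(\delta^2)\big)\big]=\Sigma d+O(\delta^2).$$
Thus $\|d\|=O(\delta^2)$, and $\bar c=p(\bar s)+O(\delta)=p(s^*)+O(\delta)$. The estimates for $\bar c$ and $\bar c_0$, together with (14), finish the proof. $\square$

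**Example 1: Worst-case risk.** Consider $\mathcal R_\infty$ in a test problem. The function $q+xb$ is increasing for small $|x|$, so $F(x)=q(1)+xb(1)$ there. For small $\delta$, the regression slope minimizes $q(1)+\delta\sup\big(\xi(b(1)-c)\big)$. Since $\xi$ takes both signs, $\bar c=b(1)$ and $\bar c_0=q(1)$. The affine model is locally exact.

### 4.2 Characterization

We next show that no other admissible measure of risk behaves in this way.

**4.2 Theorem** (reversal of slopes) *Suppose that $\mathcal R$ is an admissible measure of risk and that $\mathcal R\ne\mathcal R_\beta$ for all $\beta\in(0,\infty]$. Then there is a test problem $(q,b)$ for which $F(x)=\mathcal R(q(U)+xb(U))$ is differentiable at $0$ and*
$$\sigma(q,b)<0<F'(0)\qquad\text{for every scalar design.}$$

**Proof.** Let $\mathcal R$ be admissible and assume that no such test problem exists. We show that $\mathcal R=\mathcal R_\beta$ for some $\beta$.

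Define $\rho(p)=\mathcal R(p(U))$ for $p\in C[0,1]$. This functional is sublinear and monotonic, and it commutes with the addition of constants. Its subgradients at $q$ are therefore the probability measures $m$ on $[0,1]$ that satisfy
$$\int p\,dm\le\rho(p)\ \text{ for all }p\in C[0,1],\qquad\int q\,dm=\rho(q).\tag{16}$$
For $q\in\mathcal K$ and $t\in[0,\infty)$, let $m_{t,q}$ be the probability measure with density proportional to $e^{tq}$. Let $m_{\infty,q}$ be the point mass at $1$. The map $(t,q)\mapsto m_{t,q}$ is weakly continuous on $[0,\infty]\times\mathcal K$.

*Step 1: Gradients are exponential.* The set $\mathcal K$ is open in $C^2[0,1]$. By Mazur's theorem, the restriction of $\rho$ to that space is Gâteaux differentiable on a dense subset $\mathcal K_0$ of $\mathcal K$. Fix $q\in\mathcal K_0$. Any two subgradients at $q$ agree on $C^2[0,1]$ and thus coincide. The unique subgradient $m$ is consequently the Gâteaux derivative of $\rho$ on all of $C[0,1]$.

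For $r\in C^1[0,1]$ with integral zero, let $b_r$ be given by (6). We claim that
$$\int r\,dm\le0\quad\Longrightarrow\quad\int b_r\,dm\le0.\tag{17}$$
By Theorem 3.1, the premise gives $\sigma(q,b_r)\le0$ for every design. Suppose that $\gamma=\int b_r\,dm$ is positive. By (5), the test problem $(q,b_r-\gamma/2)$ then has $\sigma\le-\gamma/2$ and $F'(0)=\gamma/2$, contrary to our assumption.

Both integrals in (17) are linear in $r$. Hence there is $s\ge0$ such that $\int b_r\,dm=s\int r\,dm$ for all these $r$. By Fubini's theorem,
$$\int b_r\,dm=\int_0^1r(v)\Psi(v)\,dv,\qquad\text{where }\Psi(v)=\int_{[0,v]}q'\,dm.$$
It follows that $s\,m(dv)=(\Psi(v)+\text{const})\,dv$ as measures on $[0,1]$.

If $s>0$, then $m$ has the density $w=(\Psi+\text{const})/s$. This makes $\Psi$ and $w$ absolutely continuous, with $sw'=q'w$. Thus $m=m_{1/s,q}$.

If $s=0$, then $\Psi$ is constant on $(0,1)$, and $m$ is carried by $\{0,1\}$. Let $p(u)=q(|2u-1|)$. The variables $p(U)$ and $q(U)$ have the same law, so (16) gives
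$$\int q\,dm=\rho(p)\ge\int p\,dm=q(1).$$
Thus $m=m_{\infty,q}$.

*Step 2: A continuous choice of subgradients.* Approximate any $q\in\mathcal K$ by points of $\mathcal K_0$, and pass to a subsequence along which their parameters converge in $[0,\infty]$. Conditions (16) survive the limit. Hence some $m_{t,q}$ is a subgradient at $q$, and
$$\int q\,dm_{t,q}=\rho(q).\tag{18}$$
The left-hand side is strictly increasing in $t$, so (18) determines a unique $t=t(q)$. Since $\rho(q)>\int_0^1q$, we have $t(q)>0$. If $q^\nu\to q$ in $\mathcal K$, every cluster point of $t(q^\nu)$ solves (18). Therefore $t:\mathcal K\to(0,\infty]$ is continuous.

*Step 3: The entropy is constant.* If $t\equiv\infty$, then $\rho(q)=q(1)=\mathcal R_\infty(q(U))$ on $\mathcal K$. Otherwise, take $q_0\in\mathcal K$ with $t(q_0)<\infty$ and any $q_1\in\mathcal K$. Put
$$p=q_1-q_0,\qquad q_\lambda=q_0+\lambda p,\qquad t_\lambda=t(q_\lambda),\qquad m_\lambda=m_{t_\lambda,q_\lambda}.$$
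The convex function $\lambda\mapsto\rho(q_\lambda)$ has the continuous subgradient selection $\int p\,dm_\lambda$. It is therefore continuously differentiable, with that derivative.

For finite $t$, the derivative in $t$ of the left-hand side of (18) is a positive variance. By the implicit function theorem, $t_\lambda$ is continuously differentiable wherever it is finite. There, the relative entropy of $m_\lambda$ with respect to Lebesgue measure is
$$H(\lambda)=t_\lambda\rho(q_\lambda)-\log\int_0^1e^{t_\lambda q_\lambda}.$$
Using (18), we find that
$$H'(\lambda)=t_\lambda'\rho(q_\lambda)+t_\lambda\int p\,dm_\lambda-t_\lambda'\int q_\lambda\,dm_\lambda-t_\lambda\int p\,dm_\lambda=0.$$

So $H$ stays equal to $\beta:=H(0)\in(0,\infty)$ as long as $t_\lambda$ is finite. Densities of bounded entropy are uniformly integrable and cannot converge weakly to a point mass. Hence $t_\lambda$ stays finite on $[0,1]$. We conclude that $m_{t(q),q}$ has entropy $\beta$ for every $q\in\mathcal K$.

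Inserting its density in (3) gives $\rho(q)\le\mathcal R_\beta(q(U))$. Inserting $s=1/t(q)$ in (4) gives the reverse inequality.

*Step 4: Extension to $\mathcal L^2$.* In both cases of Step 3, there is $\beta\in(0,\infty]$ such that $\mathcal R$ and $\mathcal R_\beta$ agree at $q(U)$ for all $q\in\mathcal K$.

Let $Y$ be bounded, with quantile function $G_Y$ extended to the left by $\inf Y$. Convolve $G_Y$ with a smooth probability density supported in $[0,1/\nu]$, and add $(u-1)/\nu$. This produces $q^\nu\in\mathcal K$ with $q^\nu(U)\le G_Y(U)$ and $q^\nu(U)\to G_Y(U)$ in $\mathcal L^2$. By monotonicity, closedness, and law invariance, the values of both measures of risk at $q^\nu(U)$ converge to their values at $Y$. They therefore agree on $\mathcal L^\infty$.

Any $Y\in\mathcal L^2$ is a limit of its conditional expectations on finite partitions. Conditioning increases neither measure of risk, so closedness again gives convergence of the values. Thus $\mathcal R=\mathcal R_\beta$. $\square$

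**4.3 Corollary** (order of accuracy in risk tracking) *For an admissible measure of risk and a scalar design, the following are equivalent.*

*(i) $\mathcal R=\mathcal R_\beta$ for some $\beta\in(0,\infty]$.*

*(ii) In every test problem, all regression slopes $\bar c$ and their intercepts (1) satisfy*
$$\max_{|x|\le\delta}|F(x)-\bar c_0-\bar cx|=O(\delta^2).$$

*(iii) In every test problem, some choice of regression slopes $\bar c$ satisfies*
$$\inf_{c_0}\max_{|x|\le\delta}|F(x)-c_0-\bar cx|=o(\delta).$$

**Proof.** Theorem 4.1 and Example 1 show that (i) implies (ii), which implies (iii). Suppose that (iii) holds and $F$ is differentiable at $0$. Evaluation at $x=\pm\delta$ gives $\bar c\to F'(0)$, and hence $\sigma(q,b)\ge F'(0)$. Theorem 4.2 then yields (i). $\square$

Theorem 4.2 also limits the iterative use of (2). With a symmetric design centered at $0$, the correction in (2) is even in $x$. In the test problem of the theorem, $\bar c<0$ for small $\delta$, so every minimizer of the upper bound is nonnegative. But $F$ is convex with $F'(0)>0$. The step therefore either stays at a nonoptimal point or strictly increases the risk.

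## 5 Tracking with Other Errors

One may try to repair the slope by choosing the error separately from the quantity to be tracked, as superquantile regression does. For mixtures of quantiles, we determine when this succeeds.

### 5.1 Mixtures of Quantiles

For a probability measure $m$ on $(0,1)$ and bounded $Y$, let $\mathcal T_m(Y)=\int G_Y\,dm$. In a test problem, $q+xb$ is increasing for small $|x|$, and then
$$\mathcal T_m(q(U)+xb(U))=\int q\,dm+x\int b\,dm.$$
An affine model is thus correctly specified near $0$, and its true slope is $\int b\,dm$.

The next proof finds a cycle of distributions around which a successful measure of deviation would have to increase at every step. The use of cycles to detect nonintegrability comes from revealed preference theory; see [9].

**5.1 Theorem** (tracking of mixtures of quantiles) *Let $m$ be a probability measure on $(0,1)$.*

*(i) If $m$ is Lebesgue measure or a point mass, then least-squares or quantile regression, respectively, gives $S_\delta(q,b)=\{\int b\,dm\}$ in every test problem for small $\delta$.*

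*(ii) For any other $m$, there is a finite list of test problems such that, for every admissible deviation, one of them satisfies*
$$\sigma(q,b)<0<\int b\,dm\qquad\text{for every scalar design.}$$

**Proof.** Part (i) is classical. For small $\delta$, the conditional mean and the unique conditional quantiles of $q(U)+Xb(U)$ are affine in $X$. They uniquely minimize the respective conditional expected losses.

For part (ii), let $q_a$ denote the primitive of $a\in C^1[0,1]$ that has integral zero. Set
$$\Gamma_a(u)=\int_u^1q_a=\int_0^1\big(\min\{u,v\}-uv\big)a(v)\,dv,\qquad\Lambda(a,h)=\int a\,\Gamma_h\,dm.$$
The bilinear form $\Lambda$ is positive when both arguments are positive functions. Let $\Lambda^+$ and $\Lambda^-$ be its symmetric and antisymmetric parts. On the open cone of positive functions, define the one-form
$$\omega_a(h)=\Lambda(a,h)/\Lambda(a,a).$$

We first show that $\omega$ is not closed. If it were, symmetry of its derivative would give
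$$\Lambda^-(h,k)\Lambda^+(a,a)=\Lambda^+(a,h)\Lambda^-(a,k)-\Lambda^+(a,k)\Lambda^-(a,h)\tag{19}$$
for all $h,k$ and all positive $a$. Both sides are polynomial in $a$, so (19) would hold for all $a$.

The form $\Lambda^-$ is not zero. Otherwise, positivity of the kernel $\min\{u,v\}-uv$ would give $m(du)\,dv=du\,m(dv)$ on $(0,1)^2$, and $m$ would be Lebesgue measure. Let $N=\{a\mid\Lambda^-(a,\cdot)=0\}$. By (19) with $a=1$, the subspace $N$ contains the common kernel of $\Lambda^+(1,\cdot)$ and $\Lambda^-(1,\cdot)$. Its codimension is therefore at most two.

Choose $h,k$ with $\Lambda^-(h,k)=1$. For $a\in N$ and arbitrary $z$, polarization of (19) gives
$$2\Lambda^+(a,z)=\Lambda^+(a,h)\Lambda^-(z,k)-\Lambda^+(a,k)\Lambda^-(z,h).$$
Taking $z=h$ and $z=k$ shows that $\Lambda^+(a,h)=\Lambda^+(a,k)=0$. Hence $\Lambda^+(a,\cdot)=0$, and so $\Lambda(a,\cdot)=\Lambda(\cdot,a)=0$.

The functions $\Gamma_z$ include all of $C_c^\infty(0,1)$. It follows that both $a$ and $\Gamma_a$ vanish on the support of $m$ in $(0,1)$ whenever $a\in N$. This support contains distinct points $u_1,u_2$. The three linearly independent functionals $a(u_1)$, $a(u_2)$, and $\Gamma_a(u_1)$ then vanish on $N$, which contradicts the bound on its codimension.

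Thus $\omega$ is not closed. By Green's theorem, its integral is positive around some small, suitably oriented planar loop of positive functions. Take a fine partition $a_0,a_1,\dots,a_\ell=a_0$ of the loop. The logarithm of
$$P=\prod_{i=0}^{\ell-1}\frac{\Lambda(a_i,a_{i+1})}{\Lambda(a_i,a_i)}$$
approximates the integral, so $P>1$. Define $\lambda_0=1$ and
$$\lambda_{i+1}=\lambda_iP^{1/\ell}\,\Lambda(a_i,a_i)/\Lambda(a_i,a_{i+1}).$$
Then $\lambda_\ell=1$. After replacing $a_i$ by $\lambda_ia_i$, we have a closed cycle with $\Lambda(a_i,a_{i+1}-a_i)>0$ for every $i$.

Let $q_i=q_{a_i}\in\mathcal K$, and define $b_i$ by (6) with $q=q_i$ and $r=q_{i+1}-q_i$. Then
$$\gamma_i:=\int b_i\,dm=\Lambda(a_i,a_{i+1}-a_i)>0.$$
For any admissible $\mathcal D$, some index satisfies $\mathcal D(q_{i+1}(U))\le\mathcal D(q_i(U))$. Theorem 3.1 gives $\sigma(q_i,b_i)\le0$ at that index. By (5), the test problems $(q_i,b_i-\gamma_i/2)$ form the required list. $\square$

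### 5.2 Worst-Case Error for Superquantiles

For $\alpha\in(0,1)$, the $\alpha$-superquantile is $\mathcal T_{m_\alpha}$, where $m_\alpha$ is uniform on $(\alpha,1)$. Write $\operatorname{osc}b=\max b-\min b$. We measure the performance of a regression method and a design by
$$\operatorname{err}_\alpha(\mathcal D,\xi)=\sup_{(q,b):\ \operatorname{osc}b\le1}\ \limsup_{\delta\downarrow0}\ \max_{c\in S_\delta(q,b)}\Big|c-\int b\,dm_\alpha\Big|.$$
For comparison, the midpoint of the range of $b$ is always within $1/2$ of the true slope.

**5.2 Theorem** (lower bound for superquantile slopes) *Let $e(\alpha)$ be the infimum of $\operatorname{err}_\alpha(\mathcal D,\xi)$ over admissible deviations and scalar designs. Then*
$$\frac{\alpha}{30}\le e(\alpha)\le\alpha\qquad\text{and}\qquad\liminf_{\alpha\uparrow1}e(\alpha)\ge\frac12.$$
*Least squares has error exactly $\alpha$. Two test problems, depending only on $\alpha$, suffice for the bound $\alpha/30$.*

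**Proof.** The least-squares slope is $\int_0^1b$. Its worst-case error is the total variation distance between Lebesgue measure and $m_\alpha$, which equals $\alpha$.

For the lower bounds, let $h:\mathbb R\to[0,\infty)$ have a Lipschitz derivative and support in $[0,L]$, where $L>1$. Suppose that $h$ is convex on $[0,1]$ and that $-\tau_0\le hh''\le1$ almost everywhere. Put $I=\int_0^1hh''$. Let $\tau>0$, $p\in(0,1)$, and $\theta=p(1-\alpha)$, with $(L-1)\theta<\alpha$. We claim that
$$e(\alpha)\ge\min\Big\{\frac{pI-(1-p)\tau}{1+\tau},\ \frac{(1-p)\tau}{\tau+\tau_0}\Big\}.\tag{20}$$
We may assume that both fractions are positive.

*Construction of two test problems.* The function $H(u)=\theta h((\alpha+\theta-u)/\theta)$ has compact support in $(0,\alpha+\theta]$. The product $HH''$ lies in $[-\tau_0,1]$. On $[\alpha,1]$, it is nonnegative and has integral $\theta I$.

Let $H_\varepsilon\ge0$ be a mollification of $H$ at scale $\varepsilon$, and put $P_\varepsilon=H_\varepsilon H_\varepsilon''$. Since $H$ is Lipschitz and $H''$ is bounded, $P_\varepsilon$ differs uniformly by $O(\varepsilon)$ from the mollification of $HH''$. Thus $P_\varepsilon\to HH''$ in $L^1$, and its values lie within $O(\varepsilon)$ of $[-\tau_0,1]$.

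Choose smooth functions $\chi_\varepsilon$ with values in $[0,1]$ and compact support in $(\alpha+\theta+\varepsilon,1)$ that tend pointwise to $1$ on $(\alpha+\theta,1)$. For $\eta>0$, set
$$\Delta=H_\varepsilon-\eta\chi_\varepsilon,\qquad a=\frac{\Delta''+\sqrt{(\Delta'')^2+\eta^2}}2+\frac{\tau\chi_\varepsilon}{\eta},\qquad\tilde a=a-\Delta''.$$
Both $a$ and $\tilde a$ are smooth and positive. Let $q$ be a primitive of $a$, and put
$$\tilde q=q-\Delta',\qquad b=a\Delta,\qquad\tilde b=-\tilde a\Delta.$$
Then $q,\tilde q\in\mathcal K$. The pair $(q,b)$ satisfies (6) with $r=\tilde q-q$, and $(\tilde q,\tilde b)$ satisfies it with $r=q-\tilde q$.

One of $\mathcal D(q(U))$ and $\mathcal D(\tilde q(U))$ is at most the other. By Theorem 3.1,
$$\sigma(q,b)\le0\qquad\text{or}\qquad\sigma(\tilde q,\tilde b)\le0.\tag{21}$$

The supports of $H_\varepsilon$ and $\chi_\varepsilon$ are disjoint. As $\eta\downarrow0$, we therefore have the uniform limits
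$$b\to(P_\varepsilon)_+-\tau\chi_\varepsilon^2,\qquad\tilde b\to\tau\chi_\varepsilon^2-(P_\varepsilon)_-.$$
Letting next $\varepsilon\downarrow0$ gives
$$\int b\,dm_\alpha\to pI-(1-p)\tau,\qquad\int\tilde b\,dm_\alpha\to(1-p)\tau.$$
In the same limit, the oscillations of $b$ and $\tilde b$ are at most $1+\tau$ and $\tau+\tau_0$. We divide each function by its oscillation and use (5) and (21). This proves (20), and any smaller bound is achieved by a fixed pair of test problems.

*The bound $\alpha/30$.* Let $h$ be the quadratic spline supported in $[0,3]$ whose second derivative is $\sqrt2$, $-2\sqrt2$, and $\sqrt2$ on the three unit intervals. Its maximum is $3\sqrt2/4$, so we can take $\tau_0=3$. Also, $I=1/3$. Choose $p=\alpha/2$ and $\tau=\alpha/(8(1-p))<1/4$. Then $2\theta<\alpha$, and the two fractions in (20) exceed $\alpha/30$ and $\alpha/26$, respectively.

*The limit $1/2$.* Fix $M>2$ and $\tau>0$. On $[0,1]$, solve
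$$h''=\min\{M,1/h\},\qquad h(0)=h'(0)=0.$$
Then $hh''=1$ on $[\sqrt2/M,1]$, so $I\ge1-\sqrt2/M$.

Beyond $1$, continue by $h''=-\tau^2/h$ until $h'$ vanishes. This happens at a finite point $L/2$. Indeed, $(h')^2+2\tau^2\log h$ is constant, so $h$ is bounded and $h''$ stays below a negative constant. Reflect $h$ about $L/2$ and extend it by zero. The resulting function meets our requirements with $\tau_0=\tau^2$.

For $p=1/2$, the condition $(L-1)\theta<\alpha$ holds when $\alpha$ is close to $1$. By (20),
$$\liminf_{\alpha\uparrow1}e(\alpha)\ge\frac{1-\sqrt2/M-\tau}{2(1+\tau)}.$$
Let $M\to\infty$ and $\tau\downarrow0$. $\square$

We have not determined the exact value of $e(\alpha)$. However, the two regression methods most closely associated with superquantiles do not attain it.

**Example 2: Quantile and superquantile regression.** Quantile regression at level $\alpha$ returns $b(\alpha)$ for small $\delta$. Taking $b(\alpha)=0$, $0\le b\le1$, and $b=1$ outside a small neighborhood of $\alpha$ shows that its error is $1$.

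Superquantile regression has the deviation
$$\mathcal D(Y)=\frac1{1-\alpha}\int_\alpha^1\mathcal T_{m_u}(Y)\,du-E[Y];$$
see [14, 15]. Take $q(u)=u$, $b\in C_c^\infty(0,1)$, and $r=-b'$. Then (6) holds and
$$\mathcal D'(U;r(U))=\frac1{1-\alpha}\int_\alpha^1\frac{b(u)}{1-u}\,du.$$
The function $1/(1-u)$ is not integrable near $1$. For any small $\eta>0$, we can thus make this derivative nonpositive while keeping $-\eta\le b\le1$ and $b=1$ on $[\alpha,1-\eta]$. Theorem 3.1 gives $\sigma(q,b)\le0$, whereas the true slope tends to $1$ as $\eta\downarrow0$. The error of superquantile regression is therefore at least $1$. By this worst-case criterion, both methods are less accurate than least squares.
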